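# Two thresholds for the exactness of local descent in Gaussian $(\ell_p,\ell_q)$ Procrustes problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $p\neq2$, the complex $(\ell_p,\ell_q)$ Procrustes problem for two $N\times n$ matrices splits into $n^2$ minimization problems on the circle and one assignment problem. Suppose that the former are solved only by short-step descent from the least squares phase. We consider independent standard complex Gaussian entries, $n<N\le n^{O(1)}$, a fixed $q\in[1,\infty)\setminus\{2\}$ and $n\to\infty$. With high probability, a positive fraction of the local solutions is then wrong. Nevertheless, the final result is exactly optimal with high probability if $q_-<q<q_+$, where $q_-\approx1.21$ and $q_+\approx4.98$ solve an explicit equation. If $q<q_-$ or $q>q_+$, it is not optimal with high probability.

**Contents**

1. Introduction
2. The random $(\ell_p,\ell_q)$ Procrustes problem
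3. Probabilistic methods
4. The one-dimensional minimization problems
5. The optimal permutations
6. Conclusions

## 1 Introduction

In a Procrustes problem, one fits a matrix $A$ to a matrix $B$ by a transformation from a prescribed class. Schönemann solved the least squares problem for orthogonal transformations [15]. Fankhänel and Benner [7] studied the $(\ell_p,\ell_q)$ Procrustes problem for $A,B\in\mathbb C^{N\times n}$:

$$\text{minimize }\sum_{l,k}|(AU-B)_{lk}|^q\qquad\text{s. t. } U \text{ is an isometry for the }\ell_p\text{ norm.}\tag{1.1}$$

For $p\ne2$, such an isometry is the product of a unitary diagonal matrix and a permutation matrix [9]. Hence one can compute the best phase for each of the $n^2$ pairs of columns and then solve an assignment problem.

The phase problems are not convex. As a fast method, Fankhänel and Benner recommend Mangasarian's Successive Linearization Algorithm (SLA) [11], started at the least squares phase. It sometimes misses the global minimum in their tests. They close with the remark that such a failure probably does no harm, because only $n$ of the $n^2$ phases are used.

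We ask whether *all failures together* are harmless. For Gaussian data the answer depends on $q$, and it changes exactly twice, at $q\approx1.21$ and at $q\approx4.98$.

We know of no earlier result on this question, but both parts of the problem have relatives.

- Fyodorov and Tublin counted the stationary points of a random oblique least squares Procrustes problem [8]. Duan [5], Oliveira [14] and Binyamini et al. [3] gave worst-case bounds for critical points or zeros of certain sums of powers of distances along a line. Such counts do not tell which minimum is reached.
- Mordant and Segers [12] as well as Lifshits and Tadevosian [10] showed that the best assignment for independent standard Gaussian weights has expected total weight $(1+o(1))\,n\sqrt{2\log n}$. We need the corresponding lower bound for *every single edge*, and our weights are dependent. Talagrand bounded the worst edge for independent uniform costs by an expansion argument [16].

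Our proofs use several known ideas. Rare shapes of a Gaussian process are measured by a Hilbert space norm, as in [1]. The regression in section 4.1 resembles the critical variance of [17]. Chapter 5 uses dual variables (compare [6]), the removal of vertices known from the cavity method (see [2]), and an exchange inequality familiar from valuated matroids [13].

Chapter 2 states the result and chapter 3 provides tail estimates. In chapter 4 we determine how often descent fails on a pair of columns which fits unusually well. Chapter 5 shows that the assignment selects such pairs and completes the proof.

We write $a_{\cdot j}$ for the $j$-th column of $A$ and identify angles modulo $2\pi$. An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$. It holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. In that case, by Markov's inequality, any given conditional probability of the complement is w.o.p. at most $n^{-D}$. The letters $c,C$ denote positive constants, and $L_n$ denotes a bound of the form $C(\log n)^C$.

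## 2 The random $(\ell_p,\ell_q)$ Procrustes problem

Throughout, $p\in[1,\infty]\setminus\{2\}$, $q\in[1,\infty)\setminus\{2\}$ and $C_0>1$ are fixed, and $s=q/2$. We assume $n<N\le n^{C_0}$. The entries of $A$ and $B$ are independent standard complex Gaussian variables.

For a pair of columns $a=a_{\cdot j}$, $b=b_{\cdot k}$ we set

$$g(\xi)=g_{jk}(\xi)=\sum_{l=1}^N|e^{i\xi}a_l-b_l|^q .$$

Almost surely $|a_l|\ne|b_l|$ for all $l$, so $g$ is analytic. A permutation $\pi$ is *optimal* if it minimizes $\sum_j\min g_{j,\pi(j)}$. The solutions of (1.1) consist of an optimal permutation and global minimizers of its $n$ functions $g_{j,\pi(j)}$ [7, Lemma 2.5].

**Definition 2.1.** *Consider a measurable rule which assigns to $(a,b)$ an angle $\hat\xi$ and a sequence $\xi_0,\xi_1,\dots$ beginning at the least squares phase $\xi_0=\arg(a^*b)$. The rule is a **local method** if, for every $\varepsilon>0$, the following statements hold w.o.p.:*

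*(i) $g(\xi_{k+1})\le g(\xi_k)$ for all $k$;*

*(ii) $|\xi_{k+1}-\xi_k|\le\varepsilon$ and $(\xi_{k+1}-\xi_k)\,g'(\xi_k)\le0$ for all $k$;*

*(iii) $\xi_k\to\hat\xi$ and $g'(\hat\xi)=0$.*

*The method **fails** on the pair if $g(\hat\xi)>\min g$.*

The SLA, iterated to convergence, is a local method (Lemma 3.5).

**Algorithm 2.2** (following [7]).

*Input:* $A$, $B$ and a local method.
*Output:* An isometry $U$.

1. For each pair $(j,k)$ compute $\hat\xi_{jk}$ by the local method.
2. Find a permutation $\pi$ which minimizes $\sum_j g_{j,\pi(j)}(\hat\xi_{j,\pi(j)})$.
3. Set $u_{j,\pi(j)}=\exp(i\hat\xi_{j,\pi(j)})$, and set all other entries to zero.

A failure strictly increases the cost of a pair. Therefore *the output solves (1.1) if and only if some optimal permutation contains no failed pair.*

We define, with generalized binomial coefficients,

$$\sigma^2=\sum_{k\ge1}\binom sk^2(1-2\cdot4^{-k}),\qquad
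V=\begin{cases}\dfrac{s(2s-1)}{2(3s^2-2s+1)}\dbinom{2s}{s},&q<4,\\[3mm] s^2/2,&q\ge4,\end{cases}\qquad
\kappa=\frac{\sigma^2}{\sigma^2-V}.\tag{2.1}$$

**Theorem 2.3.** *Under the assumptions of this chapter, the following holds for every local method.*

*(i) There is a $c>0$ such that w.h.p. the method fails on at least $cn^2$ pairs.*

*(ii) If $\kappa>2$, then w.h.p. Algorithm 2.2 returns a solution of (1.1).*

*(iii) If $\kappa<2$ and $\varepsilon>0$, then w.h.p. every optimal permutation contains between $n^{2-\kappa-\varepsilon}$ and $n^{2-\kappa+\varepsilon}$ failed pairs. In particular, w.h.p. the output is not a solution of (1.1).*

*(iv) The equation $\sigma^2=2V$ has exactly two solutions $q\ge1$, namely $q_-\in(1,4/3)$ and $q_+\in(4,6)$. We have $\kappa>2$ for $q_-<q<q_+$, and $\kappa<2$ for $q\notin[q_-,q_+]$.*

Numerical evaluation of (2.1) gives $q_-\approx1.21$, $q_+\approx4.98$ and Table 2.1. The decimals are not used in the proofs.

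| $q$ | 1 | 1.2 | 1.5 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|---|
| $\kappa$ | 1 | 1.90 | 6.79 | 6.94 | 23/7 | 1.985 | 1.06 |
| exact w.h.p. | no | no | yes | yes | yes | no | no |

Table 2.1: The exponent $\kappa$ for values of $q$ which occur in the tests of [7].

## 3 Probabilistic methods

### 3.1 Removal of the row and column effects

Let $\alpha,\beta$ be independent standard complex Gaussian variables. Scalar products and norms of real functions of $(\alpha,\beta)$ are taken in $L^2$. We set

$$X(\xi)=\frac{|e^{i\xi}\alpha-\beta|^q}{2^s\,\Gamma(1+s)},\qquad \chi(\alpha)=\mathbb E[X(0)\mid\alpha],$$

$$H(\xi)=X(\xi)-\chi(\alpha)-\chi(\beta)+1,\qquad H_1(\xi)=-s\,\Re(e^{i\xi}\alpha\bar\beta).$$

Both $H(\xi)$ and $H_1(\xi)$ belong to the closed subspace $\mathcal D=\{\phi\in L^2:\mathbb E[\phi\mid\alpha]=0\}$, in which the bounded functions are dense. For $\Lambda>0$ we write

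$$S_\Lambda(f)=\frac1{\sqrt{2N\Lambda}}\sum_{l=1}^Nf(a_l,b_l),\qquad S=S_{\log n},\qquad w(a,b)=-\frac1\sigma\min_\xi S(H(\xi)).$$

The function $g$ is a positive multiple of $S(H(\cdot))$, plus a term depending only on $a$, plus a term depending only on $b$. Hence the optimal permutations are those of maximal total *weight*, where $w_{jk}=w(a_{\cdot j},b_{\cdot k})$. Moreover, $S(H_1(\xi))$ is a positive multiple of $-\cos(\xi-\xi_0)$.

**Lemma 3.1.** *Let $v=s^2/2$.*

*(i) We have*

$$\langle H(\xi),H(\xi+t)\rangle=K(t):=\sum_{k\ge1}\binom sk^2\left(\cos^{2k}(t/2)-2\cdot4^{-k}\right),$$

$$\langle H_1(\xi),H_1(\xi+t)\rangle=\langle H_1(\xi),H(\xi+t)\rangle=v\cos t .$$

*(ii) If $q>1$, then $H$ is twice continuously differentiable as a map into $\mathcal D$, and $H''\ge-\frac q4X$ almost surely.*

*Proof.* (i) In terms of the Laguerre polynomials $\mathcal L_k$,

$$\frac{z^s}{\Gamma(1+s)}=\sum_{k\ge0}(-1)^k\binom sk\mathcal L_k(z)\qquad\text{in }L^2(e^{-z}dz).$$

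Let $u,\tilde u$ be complex linear combinations of $\alpha,\beta$ of variance one. Mehler's formula gives

$$\mathbb E[\mathcal L_k(|u|^2)\mid\tilde u]=|\mathbb E\,\bar u\tilde u|^{2k}\mathcal L_k(|\tilde u|^2).$$

With $u(\xi)=(e^{i\xi/2}\alpha-e^{-i\xi/2}\beta)/\sqrt2$ we obtain

$$H(\xi)=\sum_{k\ge1}(-1)^k\binom sk\left[\mathcal L_k(|u(\xi)|^2)-2^{-k}\mathcal L_k(|\alpha|^2)-2^{-k}\mathcal L_k(|\beta|^2)\right].$$

Terms with different $k$ are orthogonal, and the first term is $H_1(\xi)$. The correlation of $u(\xi)$ and $u(\xi+t)$ is $\cos(t/2)$. This gives the formulas.

(ii) We have $H''=X''$ and $u''=-u/4$. The lower bound follows from the convexity of $|\cdot|^q$. Furthermore $|X''|\le C(|u|^{q-2}|u'|^2+|u|^q)$. This bound is square integrable for $q>1$, since $u(\xi)$ and $u'(\xi)$ are independent. Finally, a shift of $\xi$ is a rotation of $\alpha$, and rotations act continuously on $L^2$. □

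In particular $K(0)=\sigma^2>v$. Gauss' formula for ${}_2F_1$ at the point $1$ yields

$$\lambda_2:=-K''(0)=\frac12\sum_kk\binom sk^2=\frac s4\binom{2s}s .$$

Let $J$ be a random integer with $\mathbb P(J=k-1)=k\binom sk^2/(2\lambda_2)$ for $k\geq 1$. By the same formula,

$$\mathbb P(J=0)=\frac v{\lambda_2},\qquad m:=\mathbb EJ=\frac{(s-1)^2}{2s-1},$$

where $m=\infty$ for $q=1$. The function $\cos^{2k}(t/2)$ has nonnegative Fourier coefficients, and its fourth derivative at $0$ is $k(3k-1)/4$. Thus $K(t)=\sum_j\hat K_j\cos jt$ with $\hat K_j\ge0$ for $j\ge1$, and

$$\hat K_1>v,\qquad\sum j^2\hat K_j=\lambda_2,\qquad\sum j^4\hat K_j=\lambda_2\left(1+\tfrac32m\right).\tag{3.1}$$

The strict inequality uses $q\ne2$. The definition of $V$ now reads

$$V=\frac{\lambda_2}{\Omega},\qquad\Omega:=\begin{cases}1+\frac32m,&q<4,\\ \lambda_2/v,&q\ge4.\end{cases}$$

### 3.2 Some statements about sums of independent functions

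We use the inequalities of Hoeffding and Bernstein (see [4]). The latter is needed in its one-sided form: if $Y_l\le L$ are independent with $\mathbb EY_l\le0$, and $L,t>0$, then

$$\mathbb P\left(\sum Y_l\ge t\right)\le\exp\left(-\frac{t^2}{2\sum\mathbb EY_l^2+2Lt/3}\right).\tag{3.2}$$

W.o.p. all entries of $A$ and $B$ have modulus at most $\log n$. So truncation and Hoeffding's inequality give the following fact. If $Y_1,\dots,Y_N$ are independent copies of a polynomially bounded function of finitely many Gaussian variables, then

$$\Big|\sum(Y_l-\mathbb EY_l)\Big|\le L_n\sqrt N\quad\text{w.o.p.}\tag{3.3}$$

**Lemma 3.2.** *Let $f(\xi;\alpha,\beta)$ be almost surely continuous in $\xi$ and at least $-C(1+|\alpha|+|\beta|)^C$. Let $f_0$ be continuous with $f_0(\xi)<\mathbb Ef(\xi;\alpha,\beta)$ for all $\xi$. Then w.o.p. $\frac1N\sum_lf(\xi;a_l,b_l)\ge f_0(\xi)$ for all $\xi$.*

*Proof.* We may assume $f_0=0$. By monotone convergence, each angle has a neighborhood such that the infimum of $f$ over it, truncated from above by a suitable constant, has positive mean. Finitely many neighborhoods cover the circle. We apply (3.3) to each of them. □

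The *profiles* of $\phi\in\mathcal D$ are the functions $h(\xi)=\langle\phi,H(\xi)\rangle$ and $h_1(\xi)=\langle\phi,H_1(\xi)\rangle$.

**Lemma 3.3.** *Let $\phi\in\mathcal D$ and $\varepsilon>0$. Let $\Lambda$ be either $\log n$ or a sufficiently large constant. Let $\mathcal E$ be the event that $S_\Lambda(H(\cdot))$ and $S_\Lambda(H_1(\cdot))$ are uniformly within $\varepsilon$ of $h$ and $h_1$, respectively. Then w.o.p.*

$$\mathbb P(\mathcal E\mid a)\ge e^{-(\|\phi\|^2+\varepsilon)\Lambda}.$$

*Proof.* By density we may assume that $\phi$ is bounded. Put $t=\sqrt{2\Lambda/N}$. Given $a$, let $Q$ be the law of $b$ with density $\prod_l(1+t\phi(a_l,b_l))$ relative to the Gaussian law. The $Q$-mean of $S_\Lambda(H(\xi))$ is

$$\frac1N\sum_l\mathbb E[\phi H(\xi)\mid\alpha=a_l].$$

By Lemma 3.2, applied with both signs, it is w.o.p. uniformly within $\varepsilon/2$ of $h$. The $Q$-variances of $S_\Lambda(H(\xi))$ and $S_\Lambda(H'(\xi))$ are w.o.p. uniformly $O(1/\Lambda)$, because $H$ and $H'$ are polynomially bounded. The same holds for $H_1$. The inequality $\max f^2\le C\int(f^2+f'^2)$ now gives $Q(\mathcal E)\ge1-O(1/\Lambda)$.

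The relative entropy of $Q$ is

$$\frac{t^2}2\sum_l\mathbb E[\phi^2\mid\alpha=a_l]+O(Nt^3)=\Lambda(\|\phi\|^2+o(1))\quad\text{w.o.p.}$$

By Jensen's inequality it is at least $-Q(\mathcal E)\log\mathbb P(\mathcal E\mid a)-\log2$. This proves the claim. □

For the upper bound we consider, for $\tau=(\xi,t,c_1,c_2,c_3)$, the function

$$F_\tau=H(\xi)+c_1H_1(\xi)+c_2H'(\xi)+c_3\int_0^1H''(\xi+tz)\,dz .$$

For $q<2$ the variable $H''$ has a heavy upper tail. The sign condition in the next lemma makes this tail irrelevant.

**Lemma 3.4.** *Let $T\subset\mathbb R^5$ be bounded, with $c_3\ge0$ on $T$, and with $c_3=0$ if $q=1$. Assume $\|F_\tau\|\le\omega$ on $T$. Then, for fixed $x,\varepsilon>0$, w.o.p.*

$$\mathbb P\Big(\inf_{\tau\in T}S(F_\tau)\le-x\ \Big|\ a\Big)\le n^{-x^2/\omega^2+\varepsilon}.$$

*Proof.* Fix $D>x^2/\omega^2$. Outside an event of probability $O(n^{-2D})$ we have $|a_l|,|b_l|\le\log n$ and $\big||a_l|-|b_l|\big|\ge n^{-C}$ for all $l$, where $C$ depends on $D$. Then $\tau\mapsto S(F_\tau)$ has a Lipschitz constant polynomial in $n$. Up to $o(1)$, we may therefore replace $T$ by a deterministic subset $T_n$ of polynomial size.

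Let $\eta>0$. The family $(F_\tau)$ is relatively compact in $\mathcal D$. Thus we can choose bounded functions $f_\tau\in\mathcal D$, taken from a finite set independent of $n$, with $\|f_\tau-F_\tau\|\le\eta$.

By Lemma 3.1 (ii) and $c_3\ge0$, we have $f_\tau-F_\tau\le L_n$ whenever $|\alpha|,|\beta|\le\log n$. By (3.2),

$$\mathbb P\Big(S\big(\min(f_\tau-F_\tau,L_n)\big)\ge\sqrt\eta\Big)\le n^{-1/\eta+o(1)} .$$

For small $\eta$ we can sum this bound over $T_n$. Hence, outside an event $\mathcal N$ of probability $O(n^{-2D})$, the event of the lemma implies $S(f)\le-x+2\sqrt\eta$ for one of the finitely many functions $f$.

By (3.2) and (3.3), the conditional probability of the latter event is w.o.p. at most $n^{-x^2/\omega^2+\varepsilon/2}$, if $\eta$ is small. Moreover $\mathbb P(\mathcal N\mid a)\le n^{-D}$ with probability $1-O(n^{-D})$. Since $D$ was arbitrary, the lemma follows. □

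By symmetry, both lemmas also hold conditionally on $b$. The choice $c_1=c_2=c_3=0$ shows for fixed $\theta,\varepsilon>0$ that

$$\mathbb P(w(a,b)\ge\theta\mid a)\le n^{-\theta^2+\varepsilon}\quad\text{w.o.p.}\tag{3.4}$$

### 3.3 The SLA

As in [7], we extend $g$ to the closed unit disk by

$$f(x)=\sum_l\left(|a_l|^2+|b_l|^2-2\Re(xa_l\bar b_l)\right)^s,$$

and we set $\Psi(x)=\frac\lambda2|x|^2-f(x)$. For $q<2$ we take $\lambda=0$. For $q>2$ we let $\lambda=\lambda(a,b)$ be any measurable upper bound for the trace of the Hessian of $f$ on the disk (compare [7, sections 4.3 and 4.4]). Then $\Psi$ is convex. The SLA is the iteration $x\mapsto\nabla\Psi(x)/|\nabla\Psi(x)|$, started at $e^{i\xi_0}$.

**Lemma 3.5.** *The SLA is a local method.*

*Proof.* We have $\nabla\Psi(e^{i\xi})=(R(\xi)-ig'(\xi))e^{i\xi}$, where $R=\lambda-\partial_rf$ and $\partial_r$ is the radial derivative.

Let $q<2$, and put $u_\pm=(e^{i\xi}\alpha\pm\beta)/\sqrt2$. The summands of $R$ are copies of

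$$s2^{s-1}|u_-|^{q-2}(|u_+|^2-|u_-|^2),$$

and their mean is $s2^{s-1}(1-s)\Gamma(s)>0$. If $q>2$, the Laplacian in polar coordinates gives $R\ge\partial_r^2f+g''$. Here the summands of $\partial_r^2f$ are nonnegative with positive mean, and those of $g''$ have mean zero.

In both cases Lemma 3.2 gives $R\ge cN$ on the whole circle w.o.p. It also gives $|g'|\le\varepsilon cN$. The iteration is therefore $\xi\mapsto\xi-\arctan(g'/R)$, which proves item (ii) of Definition 2.1. By the convexity of $\Psi$,

$$g(\xi_k)-g(\xi_{k+1})\ge\sqrt{R(\xi_k)^2+g'(\xi_k)^2}-R(\xi_k).$$

This proves (i) and $g'(\xi_k)\to0$. The steps tend to zero, so the limit points form a connected set of stationary points. Since $g$ is analytic, (iii) follows. □

## 4 The one-dimensional minimization problems

Let $\mathcal B_\theta$ be the event that the local method fails on $(a,b)$ and $w(a,b)\ge\theta$.

**Proposition 4.1.** *The probability of failure is bounded away from zero for large $n$. For fixed $\theta,\varepsilon>0$ we have*

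$$\mathbb P(\mathcal B_\theta)=n^{-\kappa\theta^2+o(1)},$$

*and w.o.p. both $\mathbb P(\mathcal B_\theta\mid a)$ and $\mathbb P(\mathcal B_\theta\mid b)$ are at most $n^{-\kappa\theta^2+\varepsilon}$.*

### 4.1 Transformation into two deterministic problems

**Definition 4.2.** *Let $\phi\in\mathcal D$ have profiles with $h_1\not\equiv0$ and $\min h<0$, and let $t_0$ be the minimizer of $h_1$. We call $\phi$ a **trap** if $t_0$ lies in a closed arc $[t_1,t_2]$ which contains no global minimizer of $h$ and satisfies $h(t_0)<\min(h(t_1),h(t_2))$. The **efficiency** of the trap is $(\min h)^2/\|\phi\|^2$.*

Let $\Phi(x)=\mathbb Ex^J$. In sections 4.2 and 4.3 we prove the following two statements.

**(A)** We have $V\le v$. If $q>1$, $0\le y\le\frac12$ and $x=1-y$, then

$$\Phi(x)^{-2}\le1+4y\big((\Omega-1)x-(1-2y)m\big).\tag{4.1}$$

**(B)** For every $\varepsilon>0$ there is a trap of efficiency at least $\sigma^2-V-\varepsilon$.

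*Proof of Proposition 4.1 from (A) and (B).* We begin with the lower bounds. Let $\phi$ be a trap, and assume that the event of Lemma 3.3 occurs with a sufficiently small tolerance. Then $\xi_0$ is close to $t_0$, we have $g>g(\xi_0)$ on fixed neighborhoods of $t_1$ and $t_2$, and $g>\min g$ on $[t_1,t_2]$. A descending sequence with sufficiently short steps cannot leave this arc. So the method fails, apart from the exceptional event of Definition 2.1.

A constant $\Lambda$ gives the first assertion. Next we take $\Lambda=\log n$ and scale a trap from (B) such that $\min h$ is slightly less than $-\sigma\theta$. Then $\|\phi\|^2$ exceeds $\kappa\theta^2$ by at most an arbitrarily small amount. Thus $\mathbb P(\mathcal B_\theta)\ge n^{-\kappa\theta^2-o(1)}$.

For $q=1$ we have $\kappa=1$, and the upper bounds follow from (3.4). Let $q>1$, and let $\xi^*$ be a global minimizer of $g$. Suppose that the closed half circle centered at $\xi^*$ contains $\xi_0$ and no stationary point except $\xi^*$. Then the iterates stay in it by Definition 2.1 (ii), and they converge to $\xi^*$. Hence only two cases remain.

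*Case 1: $\xi_0$ lies outside this half circle.* Then $S(H_1(\xi^*))\ge0$, so $\mathcal B_\theta$ implies

$$S\big(H(\xi^*)-H_1(\xi^*)\big)\le-\sigma\theta .$$

We have $\|H(\xi)-H_1(\xi)\|^2=\sigma^2-v\le\sigma^2-V$ for all $\xi$, and Lemma 3.4 gives the required bound.

*Case 2: $g'(\xi^*+t)=0$ for some $t$ with $0<|t|\le\pi/2$.* Put $x=\cos^2(t/2)$, $y=1-x$ and

$$\varrho(t)=-K'(t)/\lambda_2=\Phi(x)\sin t .$$

Then $\varrho'=\Phi\cdot(1-2y-2y\mu)$ with $\mu=x\Phi'(x)/\Phi(x)$. Since $\log\Phi$ is convex in $\log x$, we have $\mu\le m$. So (4.1) yields

$$\varrho'^2+\Omega\varrho^2\ge\Phi^2\left[(1-2y)^2-4y(1-2y)m+4\Omega xy\right]\ge1.\tag{4.2}$$

Now consider

$$F_{\xi,t}=H(\xi)+\frac{\varrho(t)}{1-\varrho'(t)^2}\Big(H'(\xi+t)-\varrho'(t)H'(\xi)\Big).$$

This is a function $F_\tau$ with $c_1=0$, $c_2=\varrho/(1+\varrho')$ and $c_3=t\varrho/(1-\varrho'^2)\ge0$. These coefficients are bounded, because (3.1) implies $|\varrho(t)|\le|t|$ and $1\pm\varrho'(t)\ge(v/\lambda_2)(1\pm\cos t)$.

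The function in the large parentheses has squared norm $\lambda_2(1-\varrho'^2)$, and its scalar product with $H(\xi)$ is $-\lambda_2\varrho$. Together with (4.2) we obtain

$$\|F_{\xi,t}\|^2=\sigma^2-\frac{\lambda_2\varrho^2}{1-\varrho'^2}\le\sigma^2-\frac{\lambda_2}\Omega=\sigma^2-V .$$

In Case 2, the event $\mathcal B_\theta$ implies $S(F_{\xi^*,t})=S(H(\xi^*))\le-\sigma\theta$. Lemma 3.4 completes the proof. □

**Remark 4.3.** *By Lemma 3.1, the families $H_1(\cdot)$ and $(H-H_1)(\cdot)$ are orthogonal. By (3.1), both covariance functions have a positive coefficient of $\cos t$. We can add to $\phi$ the integrals of these families against $\cos\xi$ and $\sin\xi$. In this way we can change $h$ and $h_1$ independently by arbitrary combinations of $\cos\xi$ and $\sin\xi$. Changes of size $O(\varepsilon)$ require a change of $\phi$ of norm $O(\varepsilon)$.*

### 4.2 The case $q\in[1,4)\setminus\{2\}$

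Here the most efficient traps have a deep valley whose bottom splits into two minima.

**Lemma 4.4.** *Statements (A) and (B) hold for $q\in[1,4)\setminus\{2\}$.*

*Proof.* (A) The function

$$\frac{\lambda_2}v=\frac1{2s}\binom{2s}s=\frac1{2\pi s}\int_0^\pi|2\cos t|^{2s}dt$$

is logarithmically convex in $s$. Its values at $s=\frac12$ and $s=2$ are $4/\pi$ and $3/2$. Hence $\mathbb P(J=0)\ge\frac23$, and

$$\frac{\lambda_2}v=1+\frac{\mathbb P(J\ge1)}{\mathbb P(J=0)}\le1+\tfrac32m .$$

This means $V\le v$.

Let $q>1$. The right side of (4.1) equals $1+2my(1+y)$. We split off the mass $\frac23$ at $J=0$ and apply Jensen's inequality to the rest, which gives $\Phi(x)\ge\frac23+\frac13x^{3m}$. For $z=1-\Phi(x)\in[0,\frac13)$ it follows that

$$-\log(1-3z)\le-3m\log(1-y)\le3my(1+y).$$

Since $k+1\le2\cdot3^{k-1}/k$ for all $k\ge1$, we conclude

$$\Phi(x)^{-2}=\sum_{k\ge0}(k+1)z^k\le1-\tfrac23\log(1-3z)\le1+2my(1+y).$$

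(B) For small $t>0$ we set

$$\Delta=\frac{H(t)+H(-t)-2H(0)}{t^2},\qquad d=-\frac{\langle H(0),\Delta\rangle}{\|\Delta\|^2},\qquad\phi_0=-H(0)-d\Delta .$$

As $t\to0$, we have $\langle H(0),\Delta\rangle\to-\lambda_2$ and

$$\|\Delta\|^2=\sum_j\hat K_j\left(\frac{2-2\cos jt}{t^2}\right)^2\to\lambda_2\Omega .$$

The second limit follows from (3.1), Fatou's lemma and $2-2\cos jt\le j^2t^2$. It includes the value $\Omega=\infty$ for $q=1$. Thus $d\to1/\Omega<1$ and $\|\phi_0\|^2\to\sigma^2-V$.

The profile $h$ of $\phi_0$ is even, and $\phi_0\perp\Delta$ gives $h(\pm t)=h(0)=-\|\phi_0\|^2$. The profile $h_1$ is $-v_t\cos\xi$ with $v_t\to v(1-1/\Omega)>0$. Since $K''(\pi)=v$ and $K(0)-K(\pi)\ge2v$,

$$\lim_{t\to0}\big(h(\pi)-h(0)\big)=K(0)-K(\pi)-\frac{\lambda_2+v}\Omega\ge2v-V-\frac v\Omega>0 .$$

By Remark 4.3, a change of $\phi_0$ of norm $O(t)$ produces the profiles

$$\tilde h(\xi)=h(\xi)+t\cos\xi+t^3\sin\xi,\qquad\tilde h_1(\xi)=-v_t\cos(\xi-t).$$

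For small $t$ we have $\tilde h(t)<\tilde h(0)<\tilde h(\pi)$. Moreover $\tilde h(-\xi)<\tilde h(\xi)$ for $0<\xi<\pi$. So we obtain a trap with $t_0=t$ and the arc $[0,\pi]$. Its efficiency is at least $\sigma^2-V-o(1)$ as $t\to0$. □

### 4.3 The case $q\in[4,\infty)$

Now the most efficient traps have a deep valley which the least squares phase does not detect.

**Lemma 4.5.** *Statements (A) and (B) hold for $q\ge4$.*

*Proof.* (A) Here $V=v$. From $s\ge2$ we get $s-\frac12\ge\max(\frac32,\,2m+\frac56)$. Therefore

$$\Omega=\sum_{j\ge0}\frac1{j+1}\binom{s-1}j^2\ge1+m\left(s-\tfrac12\right)\ge1+m\max\left(\tfrac32,\,2m+\tfrac56\right).\tag{4.3}$$

Let $G(y)=(1-my)^{-2}$ if $s\le3$, in which case $\frac13\le m\le\frac45$. Let $G(y)=(1-y)^{-2m}$ if $s>3$. The inequalities of Bernoulli and Jensen give $\Phi(x)^{-2}\le G(y)$.

The function $(G(y)-1)/y$ is convex, and $4((\Omega-1)x-(1-2y)m)$ is affine in $y$. So it suffices to compare them at $y=0$ and at $y=\frac12$. At $y=0$ we need $\Omega\ge1+\frac32m$, which is part of (4.3). At $y=\frac12$ we need $\Omega\ge G(\frac12)$.

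For $s\le3$ this follows from (4.3) and

$$\frac{(1-m/2)^{-2}-1}m\le2m+\tfrac56\qquad\left(\tfrac13\le m\le\tfrac45\right).$$

Indeed, the left side is convex in $m$, and the inequality holds at both endpoints.

For $s>3$ we must show $\Omega\ge4^m$. At $s=3$ we have $\Omega=\frac{10}3>4^{4/5}$. Furthermore

$$\Omega=\frac{4^s}{2\sqrt\pi\,s^2}\cdot\frac{\Gamma(s+\frac12)}{\Gamma(s)},$$

and the last factor increases. Hence the derivative of $\log\Omega$ is at least $\log4-\frac23>\log2$. The derivative of $m\log4$ is at most $\log 2$.

(B) Let $\phi_0=H_1(0)-H(0)$. Then $h_1=0$ and $h(\xi)=v\cos\xi-K(\xi)$. In particular,

$$h(0)=-\|\phi_0\|^2=-(\sigma^2-V),\qquad h(0)<h(\pi),\qquad h'(\pi)=h''(\pi)=0 .$$

By Remark 4.3 we add $t\cos\xi$ to both profiles, with a small $t>0$. Then $\pi$ is the minimizer of the new $h_1$. It is also a strict local minimizer of the new $h$, but not a global one. This is a trap, and its efficiency is at least $\sigma^2-V-o(1)$ as $t\to0$. □

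### 4.4 The two thresholds

*Proof of Theorem 2.3 (iv).* We have $\kappa>2$ if $\sigma^2/V<2$, and $\kappa<2$ if $\sigma^2/V>2$. Put

$$\Theta(s)=\frac{\sigma^2}v=\sum_{j\ge0}\frac{2-4^{-j}}{(j+1)^2}\binom{s-1}j^2=1+\frac7{16}(s-1)^2+\cdots$$

For $\frac12<s\le\frac23$ we have $\sigma^2/V=\Theta\cdot2s\Omega/\binom{2s}s$. Here $\Theta$ decreases term by term and $\binom{2s}s$ increases. The derivative of $2s\Omega$ has the sign of

$$12s^3-13s^2+4s-1\le-5s^2+4s-1<0 .$$

So $\sigma^2/V$ decreases strictly, starting from $\infty$ at $s=\frac12$.

For $\frac23\le s\le2$ we have $\Omega\le\frac32$, and $\sigma^2\le\lambda_2$ term by term. Thus $\sigma^2/V\le\frac32$.

For $s\ge2$ we have $\sigma^2/V=\Theta$, and $\Theta>2$ for $s\ge3$. It remains to show that $\Theta$ increases strictly on $(2,3)$. There the term $j=1$ has derivative at least $\frac78$, and the term $j=2$ increases. For $j\ge3$,

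$$\left|\binom{s-1}j\right|\le\frac{2(3-s)}{j(j-1)},\qquad\frac d{ds}\log\left|\binom{s-1}j\right|\ge-\frac{j-2}{3-s}.$$

So the derivative of $\binom{s-1}j^2$ is at least $-\frac29$. Hence $\Theta'\ge\frac78-\frac49\sum_{j\ge3}(j+1)^{-2}>0$. □

## 5 The optimal permutations

In this chapter, rows and columns are those of the weight matrix $(w_{jk})$. The data of row $j$ is $a_{\cdot j}$, and the data of column $k$ is $b_{\cdot k}$.

### 5.1 Large weights in arbitrary sets of rows

**Lemma 5.1.** *Let $0<\theta<\sqrt\nu\le1$ and $D>0$. Let $b$ be a standard complex Gaussian vector independent of $A$. W.o.p. the matrix $A$ satisfies, simultaneously for all $I\subset\{1,\dots,n\}$ with $|I|\ge n^\nu$,*

$$\mathbb P\Big(\max_{j\in I}w(a_{\cdot j},b)<\theta\ \Big|\ A\Big)\le n^{-D}.$$

*The same holds with rows and columns interchanged.*

*Proof.* Let $Y_j(b)=\sum_lH(0)(a_{lj},b_l)$ and

$$u_j(b)=-\frac{Y_j(b)}{\sigma\sqrt{2N\log n}}\le w(a_{\cdot j},b).$$

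Choose $\theta'>\theta$ and $\gamma>0$ with $\theta'^2+2\gamma<\nu$. We apply Lemma 3.3 to a multiple of $H(0)$. It shows that w.o.p. $\mathbb P(u_j\ge\theta'\mid A)\ge2n^{\gamma-\nu}$ for all $j$.

Let $E_I$ be the set of all $b'$ with $u_j(b')\ge\theta'$ for at least $n^\gamma$ indices $j\in I$. The number of such indices has mean at least $2n^\gamma$ and is at most $n$. So $E_I$ has Gaussian measure at least $1/n$. The Gaussian concentration inequality (see [4])

$$\mathbb P(b\in E)\,\mathbb P(\operatorname{dist}(b,E)\ge t)\le e^{-t^2/4}$$

now gives $\operatorname{dist}(b,E_I)<\log n$ with conditional probability at least $1-n^{-D-1}$.

Let $\nabla_j\in\mathbb R^{2N}$ be the gradient of $Y_j$ at $b$. The gradient of $H(0)$ with respect to $\beta$ is polynomially bounded and has mean zero given $\beta$. By (3.3), w.o.p.

$$\|\nabla_j\|_2^2\le CN,\qquad|\nabla_j\cdot\nabla_{j'}|\le L_n\sqrt N\quad(j\ne j'),\qquad\max_l|b_l|\le\log n .\tag{5.1}$$

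This event does not depend on $I$. It suffices to show that (5.1) and $\operatorname{dist}(b,E_I)<\log n$ imply $\max_{j\in I}u_j(b)\ge\theta$.

Let $b+z\in E_I$ with $\|z\|_2\le\log n$. The function $X(0)$ is convex in $\beta$. The function $\chi$ is a Gaussian convolution and has polynomially bounded second derivatives. Therefore

$$Y_j(b+z)\ge Y_j(b)+\nabla_j\cdot z-L_n .$$

Suppose that $u_j(b)<\theta$ for all $j\in I$. Then, for large $n$, at least $n^\gamma$ indices satisfy $\nabla_j\cdot z\le-\sqrt N$. We average these gradients and use (5.1) with the Cauchy-Schwarz inequality. This gives the contradiction

$$N\le(\log n)^2\left(CNn^{-\gamma}+L_n\sqrt N\right)=o(N).\qquad\square$$

### 5.2 Removal of rows and columns

Fix $\delta\le1/10$ such that $1/\delta$ is a positive integer. We first work with $w^+_{jk}=\max(w_{jk},0)$. Let $M$ be the maximal $w^+$-weight of a perfect matching. Let $M(I,I')$ be this maximum after removal of the rows in $I$ and the columns in $I'$.

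**Lemma 5.2.** *Fix $r$ and sets $I,I'$ of size $r$. Call their rows and columns new, and the others old. One can declare some new rows and columns exceptional such that the following holds.*

*(i) Whether a new row or column is exceptional depends only on its own data and the old data. Given the old data, the probability of being exceptional is w.o.p. at most $n^{-\delta^2}$.*

*(ii) W.o.p. there are numbers $x_j,y_k$ with $x_j+y_k\ge0$ for all pairs and*

$$\sum_jx_j+\sum_ky_k=M(I,I')+r(1+6\delta).$$

*They satisfy $x_j+y_k\ge w^+_{jk}$, unless $j$ or $k$ is exceptional, or both are new and $w_{jk}>1$.*

*Proof.* We first show that w.o.p., for each $d=0,1,\dots,1/\delta$, every square submatrix of order $t=\lceil n^{(d\delta)^2}\rceil$ has an entry with $w^+\ge(d-1)\delta$. This is trivial for $d\le1$. For $d\ge2$ we use Lemma 5.1 with $D=3$. The columns are independent given $A$, so a counterexample has conditional probability at most $n^{2t}n^{-3t}$.

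By linear programming duality, there are numbers $x_j,y_k$ for the old rows and columns with $x_j+y_k\ge w^+_{jk}$ and total sum $M(I,I')$. We choose them as measurable functions of the old data. We rank the old rows by increasing $x_j$ and define $\theta_j\in[0,1]$ by $\operatorname{rank}(j)=n^{\theta_j^2}$. In the same way we define $\theta'_k$ for the old columns.

Apply the first paragraph to the rows ranked up to $j$ and the columns ranked up to $k$. We obtain $x_j+y_k\ge\min(\theta_j,\theta_k')-2\delta$, and hence

$$(\theta_j-x_j)+(\theta_k'-y_k)\le1+2\delta\qquad\text{for all old }j,k .$$

After adding a constant to all $x_j$ and subtracting it from all $y_k$, we thus have

$$x_j\ge\theta_j-\tfrac12-\delta,\qquad y_k\ge\theta_k'-\tfrac12-\delta .$$

We give each new row and column the number $\frac12+3\delta$. A new column $k$ is exceptional if $w_{jk}>\theta_j+2\delta$ for some old row $j$. Exceptional rows are defined symmetrically. This proves (ii).

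At most $n^{(d+1)^2\delta^2}$ old rows satisfy $d\delta\le\theta_j<(d+1)\delta$. By (3.4), the probability in (i) is w.o.p. at most

$$\sum_{d=0}^{1/\delta}n^{(d+1)^2\delta^2-(d+2)^2\delta^2+\delta^2}\le n^{-\delta^2}.\qquad\square$$

We call a pair $(j,k)$ *cheap* if $M-M(j,k)\le1+7\delta$.

**Lemma 5.3.** *There is an $\eta=\eta(\delta)>0$ such that, with probability $1-O(n^{-4})$, at least a fraction $\eta$ of all pairs is cheap.*

*Proof.* Let $r_0=8/\delta^2$ and $r=9r_0/\delta$. Fix $I,I'$ of size $r$. With probability $1-O(n^{-4})$ the following statements hold.

- Fewer than $r_0$ new rows and fewer than $r_0$ new columns are exceptional. This follows from Lemma 5.2 (i) and conditional independence.
- There are no $r_0$ pairs in $I\times I'$, in distinct rows and columns, with weights above $1$. This follows from (3.4) and independence.
- All weights are at most $3$, again by (3.4).

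Then any perfect matching has at most $3r_0$ pairs with $w^+_{jk}>x_j+y_k$, and each excess is at most $3$. So Lemma 5.2 (ii) gives

$$M-M(I,I')\le r(1+6\delta)+9r_0=r(1+7\delta).\tag{5.2}$$

Take matchings which attain $M$ and $M(I,I')$. Their symmetric difference consists of alternating cycles and $r$ disjoint alternating paths, each joining a row in $I$ to a column in $I'$. Switching the first matching along a cycle gains nothing. Switching it along a path from $j$ to $k$ loses at least $M-M(j,k)$. All these losses add up to $M-M(I,I')$. By (5.2), the set $I\times I'$ therefore contains a cheap pair.

By Markov's inequality, with probability $1-O(n^{-4})$ this is true for at least half of all choices of $(I,I')$. Then the fraction of cheap pairs is at least $1/(2r^2)$. □

Both lemmas and their proofs remain valid if one fixed row and one fixed column are removed beforehand.

**Proposition 5.4.** *W.h.p. every optimal permutation has maximal $w^+$-weight and uses only pairs with $w_{jk}\ge1-9\delta$.*

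*Proof.* Fix $(j_0,k_0)$. We apply Lemma 5.3 to the matrix without row $j_0$ and column $k_0$, whose optimal value is $M_0=M(j_0,k_0)$. With probability $1-O(n^{-4})$, at least $\eta(n-1)/2$ of its rows contain at least $\eta(n-1)/2$ cheap pairs each.

This set of rows does not depend on $b_{\cdot k_0}$. By Lemma 5.1, one of them, say $j$, satisfies $w_{jk_0}\ge1-\delta$. The set of cheap partners of $j$ does not depend on $a_{\cdot j_0}$. By Lemma 5.1 again, one of them, say $k$, satisfies $w_{j_0k}\ge1-\delta$. Both steps fail with probability $O(n^{-4})$. Using the pairs $(j,k_0)$ and $(j_0,k)$, we obtain

$$M\ge M_0-(1+7\delta)+2(1-\delta)=M_0+1-9\delta .$$

W.h.p. this holds for all $n^2$ pairs $(j_0,k_0)$. If such a pair belongs to a matching of maximal $w^+$-weight, then $w^+_{j_0k_0}=M-M_0\ge1-9\delta>0$. So the maxima for $w$ and $w^+$ coincide. Since $w\le w^+$, every maximizer for $w$ is also one for $w^+$. □

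### 5.3 The number of failed pairs

*Proof of Theorem 2.3 (i)–(iii).* Pairs without a common row or column are independent. Thus the total number of failures has variance $O(n^3)$. Its mean is of order $n^2$ by Proposition 4.1. This proves (i).

By Proposition 5.4, w.h.p. every failed pair of an optimal permutation satisfies $\mathcal B_{1-9\delta}$. The expected number of all pairs with this property is

$$n^{2-\kappa(1-9\delta)^2+o(1)}.$$

For small $\delta$, Markov's inequality proves (ii) and the upper bound in (iii).

Now let $\kappa<2$. Put $\theta=1+7\delta$, with $\delta$ so small that $\kappa\theta^2<2$. Let $Z$ be the number of pairs which satisfy $\mathcal B_\theta$. Then $\mathbb EZ=n^{2-\kappa\theta^2+o(1)}\to\infty$.

Since $\kappa\theta^2>1$, the conditional bounds in Proposition 4.1 show that two pairs in a common row or column both satisfy $\mathcal B_\theta$ with probability $O(\mathbb P(\mathcal B_\theta)/n)$. Hence $\operatorname{Var}Z=O(\mathbb EZ)$, and w.h.p. $Z\ge\frac12\mathbb EZ$.

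For each pair $(j,k)$ we apply Lemma 5.2 with $I=\{j\}$ and $I'=\{k\}$. Whether row $j$ is exceptional does not depend on $b_{\cdot k}$, and whether column $k$ is exceptional does not depend on $a_{\cdot j}$. We use the conditional bounds once more, with $\varepsilon=\delta^2/2$. The expected number of pairs which satisfy $\mathcal B_\theta$ and have an exceptional row or column is then

$$O\left(n^{2-\kappa\theta^2-\delta^2/2}\right)=o(\mathbb EZ).$$

Let $(j,k)$ be any of the remaining pairs counted by $Z$. By Lemma 5.2 (ii), every perfect matching which avoids $(j,k)$ has $w^+$-weight at most

$$M(j,k)+1+6\delta<M(j,k)+w_{jk}\le M .$$

By Proposition 5.4, this pair belongs to every optimal permutation. So w.h.p. all optimal permutations share at least $\frac14\mathbb EZ$ failed pairs. Since $\delta$ can be arbitrarily small, (iii) follows. □

## 6 Conclusions

We considered the complex $(\ell_p,\ell_q)$ Procrustes problem with $p\ne2$, a fixed finite $q\ne2$, independent standard Gaussian entries and $n<N\le n^{C_0}$. Local descent from the least squares phase solves a positive fraction of the one-dimensional problems wrongly. However, the assignment uses only pairs which fit unusually well, and on those pairs failures are polynomially rare.

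For $q_-<q<q_+$ they are so rare that w.h.p. the SLA gives an exact solution of the whole problem, without any global search. For $q<q_-$ and $q>q_+$, an optimal permutation contains $n^{2-\kappa+o(1)}$ failed pairs. The lower threshold comes from valleys which split at the bottom, and the upper one from valleys far from the starting point.

These statements are asymptotic and concern exact optimality. They give no error bounds for a particular $n$. The values $q=q_\pm$, the case $q=\infty$ and other distributions of the entries are not covered.
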